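# Conditional mean embeddings with few coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** An empirical conditional mean embedding is a linear combination of the $n^2$ products $K(x_i,\cdot)L(y_j,\cdot)$. We determine, up to constant factors, how accurate it can be when only $N$ coefficients are nonzero. In the least squares risk, and in the worst case over kernels, a free pattern of coefficients is no better than a dense Nyström block. In the risk that measures the error of conditional expectations, it is polynomially better than every block, and it attains the minimax rate with fewer coefficients than observations. The Lasso originally proposed for sparse embeddings misses this gain. For periodic Matérn kernels, free patterns win in both risks. Given enough smoothness, the approximation error for conditional expectations is then of order $1/N$, as for an unconditional embedding on $N$ points.

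## 1. Introduction/Motivation

Conditional mean embeddings turn conditional expectations into inner products in a reproducing kernel Hilbert space (RKHS) (Song et al., 2009). Grünewälder et al. (2012) identified the usual estimator as a vector-valued ridge regressor. Their argument involves two risks: a *natural risk*, which is the error in the conditional expectation of the worst test function, and a least squares *surrogate*. Since the estimator has $n^2$ coefficients, they also proposed a Lasso that sets individual coefficients to zero. In their experiment it outperformed an incomplete Cholesky decomposition, which ignores the labels.

The statistical rates of the dense estimator are now well understood (Li et al., 2022; Kostic et al., 2023). Work on compression has concentrated on selecting input and output landmarks and keeping the dense block of coefficients between them. The Lasso searches a larger family, because it may keep any set of input-output pairs. How many pairs does an accurate embedding need? Are scattered pairs better than a block, and do the labels help in choosing them? We know of no earlier rates for this family.

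In this paper we answer these questions with matching upper and lower bounds. For example, suppose the input eigenvalues decay like $i^{-2}$ and the embedding lies in the hypothesis space. The minimax rate is then $n^{-2/3}$, and the following orders of $N$ are necessary and sufficient to retain it.

| | natural risk, free | natural risk, block | surrogate, free | surrogate, block |
|---|---|---|---|---|
| arbitrary kernels | $n^{14/15}$ | $n$ | $n^{4/3}$ | $n^{4/3}$ |
| Matérn input kernel | $n^{2/3}$ | $n$ | $n$ | $n^{4/3}$ |

For arbitrary kernels, coefficients chosen without the labels must number $n^{4/3}$ in either risk.

## 2. Background

We write $\|\cdot\|$ for operator and vector norms, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $\|M\|_0$ for the number of nonzero entries of a matrix. Let $(a\otimes a')g=\langle a',g\rangle a$. For a positive operator $S$ with decreasing eigenvalues $\lambda_j(S)$, put
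$$S_\tau=S+\tau I,\qquad \operatorname{tail}_k(S)=\sum_{j\ge k}\lambda_j(S).$$
Implied constants depend only on the fixed parameters of a statement.

### 2.1 Embeddings and their two risks

Let $K$ and $L$ be measurable kernels bounded by $1$, with separable RKHSs $\mathcal H_K,\mathcal H_L$ and sections $K_x,L_y$. The embedding of a distribution $P$ is $\mu(x)=\mathbb E[L_Y\mid X=x]$. Given an i.i.d. sample $(x_i,y_i)_{i\le n}$, we consider estimates
$$\mu_M(x)=\sum_{i,j\le n}M_{ij}K(x_i,x)L_{y_j}.\tag{1}$$
The ridge estimator has $M=W:=(\mathbf K+n\lambda I)^{-1}$. Here and below, $\mathbf K$ and $\mathbf L$ are the Gram matrices.

We identify an $\mathcal H_L$-valued function $\tilde\mu$ with the operator $g\mapsto\langle g,\tilde\mu(\cdot)\rangle$ from $\mathcal H_L$ to $L^2(P_X)$. The natural risk and the excess surrogate risk are
$$\mathcal E[\tilde\mu]=\sup_{\|g\|\le1}\mathbb E_X\big(\mathbb E[g(Y)|X]-\langle g,\tilde\mu(X)\rangle\big)^2=\|\tilde\mu-\mu\|^2,$$
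$$\mathcal R[\tilde\mu]=\mathbb E\|L_Y-\tilde\mu(X)\|^2-\mathbb E\|L_Y-\mu(X)\|^2=\|\tilde\mu-\mu\|_{HS}^2 .$$
In particular $\mathcal E\le\mathcal R$. Let $C=\mathbb E K_X\otimes K_X$ and $D=\mathbb E L_Y\otimes L_Y$, with empirical versions $\hat C$ and $\hat D$.

### 2.2 Sparsification and concentration

We use three known results. The first extends the sparsifiers of Batson et al. (2012).

**Theorem 2.1** (Cohen et al., 2016). *Let $(a_j)$ and $(a'_j)$ be finite families in two Hilbert spaces. Suppose $\sum a_j\otimes a_j$ and $\sum a'_j\otimes a'_j$ have norm at most $1$ and trace at most $\kappa$, where $\kappa\ge1$. For $\eta\in(0,1)$ one can compute in polynomial time weights $w_j\ge0$, of which $O(\kappa/\eta^2)$ are nonzero, such that $\|\sum(w_j-1)a_j\otimes a'_j\|\le\eta$.*

**Theorem 2.2** (Bandeira & van Handel, 2016). *Let $E$ be an $m\times m$ matrix with independent centred entries of variance at most $\sigma^2$ and modulus at most $\sigma_*$. Then $\mathbb E\|E\|\lesssim\sigma\sqrt m+\sigma_*\sqrt{\log 2m}$.*

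The third is the standard consequence of the operator Bernstein inequality with intrinsic dimension (Tropp, 2015; Minsker, 2017).

**Theorem 2.3.** *There is an absolute constant $A_0$ such that, for $0<\lambda\le1$, the relation $\frac12C_\lambda\preceq\hat C_\lambda\preceq\frac32C_\lambda$ fails with probability at most $A_0\lambda^{-1}e^{-n\lambda/A_0}$.*

## 3. Sparse approximation of an embedding

### 3.1 Free patterns and blocks

An *estimator* is a possibly randomised rule that maps the sample to a matrix $M$ in (1). It is

- *free of size $N$* if always $\|M\|_0\le N$;
- a *block of size $N$* if $M$ always vanishes outside some data-dependent set $I\times J$ with $|I||J|\le N$;
- *label-blind* if $M$ depends on the sample only through $x_1,\dots,x_n$.

Every block is a free estimator of the same size. Nyström subsampling gives blocks, and coefficients obtained from an incomplete Cholesky decomposition of $\mathbf K$ are label-blind. The sparse embedding of Grünewälder et al. (2012) solves
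$$\min_M\ \operatorname{tr}\big((M-W)^\top\mathbf K(M-W)\mathbf L\big)+\gamma\sum_{i,j}|M_{ij}|.\tag{2}$$

### 3.2 Compressing a dense block

The advantage of free patterns for general kernels comes from the following approximation theorem.

**Theorem 3.1** (Proof in App. A). *Let $b>1$ and $1\le q<2b$. Let $Z$ and $\Psi$ map Euclidean spaces of dimension at most $m$ into Hilbert spaces, and suppose that*
$$\operatorname{tail}_j(ZZ^*)\le Aj^{1-2b},\qquad\operatorname{tail}_j(\Psi\Psi^*)\le Aj^{1-q}\qquad(j\ge1).$$
*For every matrix $B$ of matching shape and every $k\ge\log2m$ with $k\geq 1$, there is a matrix $B'$ such that*
$$\|B'\|_0\lesssim km,\qquad\|Z(B-B')\Psi^*\|\lesssim k^{-b-1/2}m^{-q/2}\|B\|_{HS}.$$

The construction first samples entries of $B$, following Achlioptas & McSherry (2007). This leaves an error of operator norm $O(k^{-1/2}\|B\|_{HS})$. It then cancels that error exactly in the directions which $Z$ and $\Psi$ amplify most. The correction is supported on a staircase of rectangles, similar to the hyperbolic crosses of Smolyak (1963).

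## 4. Minimax rates for sparse embeddings

### 4.1 Convergence theorems

Fix $b>1$, $c\in[1,2]$ and $q\ge1$, and put $\alpha=bc$. Following Caponnetto & De Vito (2007), let $\mathscr P(b,c,q)$ consist of the triples $(K,L,P)$ for which
$$\lambda_i(C)\le i^{-b},\qquad\lambda_j(D)\le j^{-q},$$
$$\mu(X)=U^*K_X\ \text{a.s., where }U=C^{(c-1)/2}G:\mathcal H_L\to\mathcal H_K\text{ and }\|G\|_{HS}\le1.$$
For $q=1$ the condition on $D$ always holds, because $\operatorname{tr}D\le1$.

**Definition.** For a given risk and class, a type of estimator has *exponent* $\theta$ if, uniformly over $n,N\ge1$,
$$\inf_{\text{size }N}\ \sup_{\text{class}}\ \mathbb E[\text{risk}]\ \asymp\ n^{-\alpha/(\alpha+1)}+N^{-\alpha/\theta}.$$

Thus $N\asymp n^{\theta/(\alpha+1)}$ is the least size that retains the statistical rate. Estimators may know the kernels and the parameters of the class.

**Theorem 4.1** (Proof in App. B and C). *Let $1\le q\le\alpha$ and $q<2b$. Over $\mathscr P(b,c,q)$ the exponents are as follows.*

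| | free | block | label-blind (free or block) |
|---|---|---|---|
| $\mathcal E$ | $\dfrac{2b}{2b+1}+\dfrac\alpha q$ | $1+\dfrac\alpha q$ | $\alpha+2$ |
| $\mathcal R$ | $1+\dfrac{\alpha+1}q$ | $1+\dfrac{\alpha+1}q$ | $\alpha+2$ |

The first exponent is smaller than $\alpha+1$. So, for every output kernel, the minimax rate in the natural risk is attained with polynomially fewer coefficients than observations. The estimators use linear algebra on the Gram matrices, Theorem 2.1, and a sampling step repeated a constant number of times in expectation.

Problem (2) ranges over free patterns, but it cannot improve on the block rate.

**Theorem 4.2** (Proof in App. C). *In the setting of Theorem 4.1, consider any rule that returns a solution of (2) with $\|M\|_0\le N$, where $\lambda>0$ and $\gamma\ge0$ may depend arbitrarily on the data. Then*
$$\sup_{\mathscr P(b,c,q)}\mathbb E\,\mathcal E[\mu_M]\gtrsim N^{-\alpha/(1+\alpha/q)}.$$

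For a standard input kernel the gain is larger. Let $s>d/2$ be an integer, and let $K$ be the periodic Matérn kernel on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. It is defined by
$$\Lambda K_x=\delta_x,\qquad\Lambda=\kappa_0(1-\nabla^2)^s,$$
with $\kappa_0$ chosen so that $K(x,x)=1$. Let $X$ be uniform. Then $\lambda_i(C)\asymp i^{-b}$ with $b=2s/d$, and the condition on $U$ reads $\|\Lambda^{c/2}\mu\|_{HS}\le1$. Let $\mathscr M(s,d,c)$ consist of all output kernels and conditional distributions that satisfy this condition.

**Theorem 4.3** (Proof in App. D). *Over $\mathscr M(s,d,c)$, with $\alpha=2sc/d$, the exponents are as follows.*

| | free | block |
|---|---|---|
| $\mathcal E$ | $\max\{\alpha,\ 1+\alpha/2\}$ | $\alpha+1$ |
| $\mathcal R$ | $\alpha+1$ | $\alpha+2$ |

For $sc\ge d$, the best natural risk is therefore $n^{-\alpha/(\alpha+1)}+N^{-1}$. The second term is already the worst-case squared error of approximating a single mean embedding by $N$ points. Conditioning thus costs only a constant factor in size exactly when $sc\ge d$.

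**State of the art.** The term $n^{-\alpha/(\alpha+1)}$ is the known rate for dense estimators (Caponnetto & De Vito, 2007; Li et al., 2022; Kostic et al., 2023). Rudi et al. (2015) retain it in scalar regression with Nyström landmarks. El Ahmad et al. (2024) sketch inputs and outputs and obtain close to optimal surrogate rates. Meanti et al. (2023) subsample both sides and obtain optimal rates in operator norm. Hou et al. (2024) and Broadbent et al. (2025) reduce the number of points on which the embedding is built.

**Comparison.** Our block upper bounds are versions of these Nyström results without logarithmic factors, and serve as a baseline. The main contribution concerns free patterns. In the natural risk, and in both risks for Matérn kernels, they improve polynomially on every block, whatever the rule for choosing landmarks from the sample. In the surrogate risk for arbitrary kernels, no pattern improves on the block rate.

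### 4.2 Assumptions

The space $\mathcal H_L$ may be infinite dimensional. The case $q=1$ places no condition on the output spectrum, as in Grünewälder et al. (2012). The case $q=b$ applies when $K=L$ and $X$ and $Y$ have the same law.

Only upper bounds on the eigenvalues are imposed. Replacing them by constant multiples changes only the constants in our upper bounds. The lower bounds of Theorem 4.1 use finitely supported distributions and one fixed pair of kernels, namely the linear kernel on the unit ball of $\ell^2$ on both sides.

## 5. Outlook

The two risks of a conditional mean embedding have the same statistical rate over these classes, but they require different numbers of coefficients. This suggests compressing in a weighted operator norm in place of the Hilbert–Schmidt norm in (2). We have not optimised constants or tested the estimators, and it is open whether a simple convex program attains the free exponent.

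Theorem 4.1 does not cover $q>\alpha$ or $q=2b$. Our notion of size counts terms in (1), so the lower bounds do not apply to other ways of storing an embedding, such as a factorised matrix $M$.

# SUPPLEMENTARY

## A. The compression theorem

**Lemma A.1.** *Let $S=\sum v_j\otimes v_j$ be a finite sum with $\operatorname{tail}_k(S)\le Ak\tau$, where $k\ge1$ and $\tau>0$. There are weights $w_j\ge0$, of which $O(k)$ are nonzero, such that $S'=\sum w_jv_j\otimes v_j$ satisfies*
$$\tfrac12S_\tau\preceq S'_\tau\preceq\tfrac32S_\tau.$$
*If the range of an orthogonal projection $\Pi$ contains the retained vectors, then $\|(I-\Pi)S(I-\Pi)\|\le\tau$.*

*Proof.* Apply Theorem 2.1 with $a_j=a'_j=S_\tau^{-1/2}v_j$ and $\eta=1/2$, using $\operatorname{tr}(SS_\tau^{-1})\le(1+A)k$. The last claim follows from $S\preceq2S'+\tau I$. ∎

*Proof of Theorem 3.1.* Assume $\|B\|_{HS}=1$, and pad $B$, $Z$ and $\Psi$ with zeros so that $B$ is $m\times m$.

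*Sampling.* Put $p_{ij}=\min\{1,kmB_{ij}^2+k/m\}$. Independently let $\tilde B_{ij}=B_{ij}/p_{ij}$ with probability $p_{ij}$, and $\tilde B_{ij}=0$ otherwise. Then $\mathbb E\|\tilde B\|_0\le2km$.

The entries of $E=B-\tilde B$ are centred, and vanish where $p_{ij}=1$. The others have variance at most $B_{ij}^2/p_{ij}\le1/(km)$ and modulus at most $|B_{ij}|/p_{ij}\le1/(2k)$. By Theorem 2.2 and Markov's inequality, with probability at least $1/4$,
$$\|\tilde B\|_0\le4km,\qquad\|E\|\lesssim k^{-1/2}.$$
Fix such an outcome.

*Output levels.* Let $t_*=\lceil\log_2m\rceil$. For $0\le t<t_*$, apply Lemma A.1 to the columns of $\Psi$ with parameters $(2^t,2^{-qt})$. Let $J_t$ be the union of the selections up to level $t$, and let $J_{t_*}$ contain all columns. Then $|J_t|\lesssim2^t$.

Let $\Pi_t$ project onto the span of the columns in $J_t$, with $\Pi_{-1}=0$. The operators $\Psi_t=(\Pi_t-\Pi_{t-1})\Psi$ sum to $\Psi$, and
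$$\|\Psi_t\|\le\|(I-\Pi_{t-1})\Psi\|\lesssim2^{-qt/2}.$$

*Input levels.* Fix $\vartheta\in(q/(2b),1)$ and put $k_t=\lceil k2^{\vartheta(t_*-t)}\rceil$. Lemma A.1 with parameters $(k_t,k_t^{-2b})$ gives a set $I_t$ of $O(k_t)$ columns of $Z$. The projection $P_t$ onto their span satisfies $\|(I-P_t)Z\|\le k_t^{-b}$.

*Correction.* The columns of $P_tZ$ are combinations of the columns of $Z$ in $I_t$. Likewise, those of $\Psi_t$ are combinations of the columns of $\Psi$ in $J_t$. Hence $P_tZE\Psi_t^*=ZB_t\Psi^*$ for a matrix $B_t$ supported on $I_t\times J_t$.

Set $B'=\tilde B+\sum_tB_t$. Since $\vartheta<1$,
$$\|B'\|_0\lesssim km+\sum_{t\le t_*}k2^{\vartheta(t_*-t)}2^t\lesssim km.$$
Moreover $Z(B-B')\Psi^*=\sum_t(I-P_t)ZE\Psi_t^*$. Since $b\vartheta>q/2$, the norm of this sum is at most a constant times
$$k^{-b-1/2}\sum_{t\le t_*}2^{-b\vartheta(t_*-t)-qt/2}\lesssim k^{-b-1/2}m^{-q/2}.\qquad∎$$

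## B. Upper bounds in Theorem 4.1

It suffices to treat $n=\lceil r^{\alpha+1}\rceil$ for large integers $r$, and to reach risk $O(\varepsilon)$, where $\varepsilon=r^{-\alpha}$, with size $O(r^\theta)$. For general $n$ and $N$, take the largest $r$ that both allow and discard the surplus data. If there is no such $r$, return $M=0$.

Put $\lambda=r^{-b}$. We identify (1) with $U_M=\sum M_{ij}K_{x_i}\otimes L_{y_j}$. The two risks are the squared operator and Hilbert–Schmidt norms of $C^{1/2}(U_M-U)$.

### B.1 The ridge estimator

For a large constant $A$, let $\Omega$ be the event that $\frac12C_\lambda\preceq\hat C_\lambda\preceq\frac32C_\lambda$ and
$$\operatorname{tail}_r(\hat C)\le Ar^{1-b},\qquad\operatorname{tail}_k(\hat D)\le Ak^{1-q}\quad(1\le k\le\lceil n^{1/q}\rceil).$$

Let $Q_k$ project onto the complement of the first $k-1$ eigenvectors of $D$. By Ky Fan's principle, $\operatorname{tail}_k(\hat D)\le\frac1n\sum_j\|Q_kL_{y_j}\|^2$. This is an average of i.i.d. variables in $[0,1]$ with mean $\operatorname{tail}_k(D)\le\frac A2k^{1-q}$, where for $q=1$ we use $\operatorname{tr}D\le1$. By Chernoff's bound, it exceeds $Ak^{1-q}$ with probability at most $\exp(-Ank^{1-q}/6)$. The same argument applies to $\hat C$.

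The quantities $nk^{1-q}$, $nr^{1-b}$ and $n\lambda$ are all $\gtrsim r$. With Theorem 2.3, this shows that $\mathbb P(\Omega^c)$ decays faster than any power of $r$.

Let $\hat\Phi$ and $\hat\Psi$ have columns $K_{x_j}/\sqrt n$ and $L_{y_j}/\sqrt n$. The ridge estimator is $\hat U=\hat C_\lambda^{-1}\hat\Phi\hat\Psi^*$. It satisfies $\|\hat U\|_{HS}\le\lambda^{-1/2}$ and
$$\hat U-U=\hat C_\lambda^{-1}(\Xi-\lambda U),\qquad\Xi=\frac1n\sum_jK_{x_j}\otimes(L_{y_j}-\mu(x_j)).$$
The terms of $\Xi$ are independent and centred, so
$$\mathbb E\|C_\lambda^{-1/2}\Xi\|_{HS}^2\lesssim\operatorname{tr}(CC_\lambda^{-1})/n\lesssim r/n\le\varepsilon.$$
Also $\lambda\|C_\lambda^{-1/2}U\|_{HS}\le\lambda^{c/2}=\sqrt\varepsilon$, since $1\le c\le2$.

Put $\Delta=\|C_\lambda^{-1/2}\Xi\|_{HS}+\sqrt\varepsilon$. Then $\mathbb E\Delta^2\lesssim\varepsilon$, and on $\Omega$
$$\|C_\lambda^{1/2}(\hat U-U)\|_{HS}\lesssim\Delta,\qquad\lambda\|C_\lambda^{-1/2}\hat U\|_{HS}\lesssim\Delta.\tag{3}$$
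The second bound follows from the first by writing $\hat U=U+(\hat U-U)$.

### B.2 Blocks

Work on $\Omega$. Let $m\le\lceil n^{1/q}\rceil$ and $\nu=m^{-q}$. Apply Lemma A.1 to $\hat C$ with parameters $(r,\lambda)$, and to $\hat D$ with parameters $(m,\nu)$. Let $\Phi$ and $\Psi$ consist of the $O(r)$ and $O(m)$ retained columns, multiplied by the square roots of their weights.

Put $S=\Phi\Phi^*$ and $T=\Psi\Psi^*$. The operators $S_\lambda$, $\hat C_\lambda$ and $C_\lambda$ are then within constant factors of each other in the order $\preceq$. Define
$$U_1=SS_\lambda^{-1}\hat U,\qquad U_2=U_1TT_\nu^{-1}=\Phi B\Psi^*,\qquad B=\Phi^*S_\lambda^{-1}\hat UT_\nu^{-1}\Psi.$$
By (3),
$$\Delta_0:=\|S_\lambda^{1/2}(\hat U-U_1)\|_{HS}=\lambda\|S_\lambda^{-1/2}\hat U\|_{HS}\lesssim\Delta.$$
So $U_1$ has surrogate risk $O(\Delta^2)$. It is a label-blind block of size $O(rn)=O(r^{\alpha+2})$.

Next,
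$$S_\lambda^{1/2}(U_1-U_2)=\big(SS_\lambda^{-1/2}\hat C_\lambda^{-1/2}\big)\big(\hat C_\lambda^{-1/2}\hat\Phi\big)\big(\nu\hat\Psi^*T_\nu^{-1}\big).$$
The first factor has norm $O(1)$. The second has norm at most $1$ and squared Hilbert–Schmidt norm $\operatorname{tr}(\hat C\hat C_\lambda^{-1})\lesssim r$. The third has norm at most $\sqrt{2\nu}$, because $\hat D\preceq2T_\nu$. Thus $U_2$ is a block of size $O(rm)$ with
$$\mathcal E\lesssim\Delta^2+m^{-q},\qquad\mathcal R\lesssim\Delta^2+rm^{-q}.$$
The choices $m=\lceil r^{\alpha/q}\rceil$ and $m=\lceil r^{(\alpha+1)/q}\rceil$ give the two block exponents.

### B.3 The free pattern

Take $m=\lceil r^{\alpha/q}\rceil$, so that $m\ge r$, and put $Z=S_\lambda^{1/2}\Phi$. We check the hypotheses of Theorem 3.1 on $\Omega$.

- The operator $ZZ^*=SS_\lambda$ has rank $O(r)$, and its $i$-th eigenvalue is $O((i^{-b}+r^{-b})^2)$. Hence $\operatorname{tail}_j(ZZ^*)\lesssim j^{1-2b}$ for all $j$.
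- The operator $T$ has rank $O(m)$, and $T\preceq\frac32\hat D+\frac\nu2I$. Hence $\operatorname{tail}_j(T)\lesssim j^{1-q}$ for all $j$.

Furthermore,
$$\|B\|_{HS}\le\|S_\lambda^{-1/2}\hat U\|_{HS}\,\nu^{-1/2}=\Delta_0r^bm^{q/2}.$$
Apply Theorem 3.1 with dimension bound a constant multiple of $m$, and with $k=\lceil r^{2b/(2b+1)}\rceil$. The estimator $U_3=\Phi B'\Psi^*$ satisfies
$$\|S_\lambda^{1/2}(U_2-U_3)\|\lesssim\Delta_0r^bk^{-b-1/2}\le\Delta_0.$$
So it has natural risk $O(\Delta^2)$ and size $O(km)=O(r^{2b/(2b+1)+\alpha/q})$.

### B.4 The complement of $\Omega$

Each estimator returns $0$ if a tail bound required by its uses of Lemma A.1 or Theorem 3.1 fails. These bounds can be checked from the data, they hold on $\Omega$, and for $U_1$ they involve only the inputs. The size bounds therefore hold for every sample.

Whenever the construction is carried out, $\|U_1\|_{HS}$ and $\|U_2\|_{HS}$ are at most $\lambda^{-1/2}$. Also $\Delta_0\le1$, so $\|U_3\|\lesssim\lambda^{-1/2}$. The event $\Omega^c$ thus contributes $O(\lambda^{-1}\mathbb P(\Omega^c))=O(\varepsilon)$ to each of the risks considered. ∎

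## C. Lower bounds in Theorems 4.1 and 4.2

Along a geometric sequence of scales $r$, we show that size at most a small multiple of $r^\theta$ forces risk $\gtrsim r^{-\alpha}$. Taking the smallest such $r$ gives the term $N^{-\alpha/\theta}$.

Both kernels are linear on the unit ball of $\ell^2$. Let $X$ be uniform on $\rho$ points with Gram matrix $\rho\Theta$, where $\Theta$ is positive definite and $\|\Theta\|\le\rho^{-b}$. These points lie in the unit ball, and the nonzero eigenvalues of $C$ are those of $\Theta$. The condition on $U$ holds whenever
$$\mathbb E\|\mu(X)\|^2\le\lambda_{\min}(\Theta)^c.\tag{4}$$

Except in C.4, $Y$ is uniform on $m$ orthogonal vectors of squared norm $m^{1-q}$, so the nonzero eigenvalues of $D$ equal $m^{-q}$. Let $\mathbf P$ be the $\rho\times m$ table of conditional probabilities. Merging the rows and columns of $M$ that belong to equal points does not increase its size. After merging,
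$$\mathcal E=\frac{m^{1-q}}\rho\|\rho\Theta M-\mathbf P\|^2,\qquad\mathcal R=\frac{m^{1-q}}\rho\|\rho\Theta M-\mathbf P\|_{HS}^2.\tag{5}$$
In C.1–C.4 we absorb scalar factors into $M$. The unit vectors $u\in\mathbb R^\rho$ and $v\in\mathbb R^m$ have equal positive coordinates.

### C.1 Free patterns, natural risk

Let $Y$ be independent of $X$. Then $\mathbf P=\sqrt{\rho/m}\,uv^\top$ and $\|\mu(X)\|^2=m^{-q}$. Take
$$F=uu^\top+\sqrt\rho\,(I-uu^\top),\qquad\Theta=\rho^{-b-1/2}F,\qquad m=\lceil\rho^{(b+1/2)c/q}\rceil.$$
Condition (4) holds, and $\mathcal E=m^{-q}\|F(M-uv^\top)\|^2$ because $Fu=u$.

If $\|M\|_0\le\rho m/2$, then $\|M-uv^\top\|_{HS}^2\ge1/2$. Since $\|F^{-1}\|_{HS}^2=1+(\rho-1)/\rho\le2$,
$$\tfrac12\le\|F^{-1}\|_{HS}^2\,\|F(M-uv^\top)\|^2\le2m^q\mathcal E.$$
With $r=\rho^{(2b+1)/(2b)}$ we have $m^{-q}\asymp r^{-\alpha}$ and $\rho m\asymp r^{2b/(2b+1)+\alpha/q}$, as required.

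### C.2 Blocks, natural risk

Keep $Y$ independent of $X$, and take $\rho=r$, $\Theta=r^{-b}I$ and $m=\lceil r^{\alpha/q}\rceil$. Then (4) holds and $\mathcal E=m^{-q}\|M-uv^\top\|^2$.

A block of size at most $rm/4$ omits at least half of the rows or half of the columns. Restricting to the omitted part gives $\mathcal E\ge m^{-q}/2$.

### C.3 Free patterns, surrogate risk

Let $\rho=r\ge2$ be a power of two, and let $H$ be the normalised Sylvester–Hadamard matrix. It is symmetric, its entries are $\pm r^{-1/2}$, and $H^2=I$, $\operatorname{tr}H=0$. Put
$$\Theta=r^{-b}(2I+H)/3,\qquad Q=(2I+H)^{-1}=(2I-H)/3.$$
Every entry of $Q$ has modulus at least $1/(3\sqrt r)$.

Give each input its own $t=\lceil(9r^{\alpha+1})^{1/q}/r\rceil$ equally likely outputs. Then $m=rt\asymp r^{(\alpha+1)/q}$ and $\mathbf P=t^{-1}[I|\cdots|I]$. Condition (4) holds because $\|\mu(X)\|^2=rm^{-q}\le r^{-\alpha}/9$.

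If $\|M\|_0\le rm/2$, then (5) and $2I+H\succeq I$ give
$$\mathcal R\ge\frac{m^{1-q}}{rt^2}\big\|M-[Q|\cdots|Q]\big\|_{HS}^2\ge\frac{m^{1-q}}{rt^2}\cdot\frac m{18}=\frac{rm^{-q}}{18}\asymp r^{-\alpha}.$$

### C.4 Label-blind estimators and the statistical term

Keep the inputs of C.3. For $\omega\in\{\pm1\}^r$, let $Y\in\{\pm1\}$ have mean $\delta\omega_a$ at the $a$-th input, where $\delta^2=r^{-\alpha}/9$. These distributions belong to the class, and $\mathcal E=\mathcal R$.

Condition on the sample inputs and on the randomisation, and merge rows only. A label-blind $M$ is then a fixed $r\times n$ matrix. Let $\mathsf X$ be the $n\times r$ zero-one matrix that records which point each $x_j$ equals, and let $y$ be the vector of labels.

The risk is at least $r^{-1}\|My-\delta Q\omega\|^2$. The mean of this expression over the labels and a uniform $\omega$ is
$$r^{-1}\big(\delta^2\|M\mathsf X-Q\|_{HS}^2+(1-\delta^2)\|M\|_{HS}^2\big).$$
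Now $\langle Q,H\rangle_{HS}=-r/3$, while $|\langle M\mathsf X,H\rangle_{HS}|\le r^{-1/2}\sum|M_{aj}|$. By Cauchy–Schwarz,
$$r/3\le\sqrt r\,\|M\mathsf X-Q\|_{HS}+\sqrt{N/r}\,\|M\|_{HS}.$$
One of the two terms is at least $r/6$. So the mean risk is at least $\min\{\delta^2/36,\ r^2/(72N)\}$, which is $\gtrsim r^{-\alpha}$ when $N\le r^{\alpha+2}$.

The same family gives the classical statistical term for all estimators. If $n\le r^{\alpha+1}$, flipping one sign changes the law of the sample by Kullback–Leibler divergence at most $3n\delta^2/r\le1/3$. By Assouad's lemma (Tsybakov, 2009, Thm. 2.12), for some $\omega$ a constant fraction of the signs is estimated wrongly in expectation. The risk is therefore $\gtrsim\delta^2$, which gives the term $n^{-\alpha/(\alpha+1)}$. This completes the proof of Theorem 4.1. ∎

### C.5 Proof of Theorem 4.2

Use the distribution of C.2, with the least $r$ such that $N\le rm/12$. If $n<rm$, then $n\lesssim r^{\alpha+1}$ and the statistical bound already gives the claim. Assume therefore that $n\ge rm$.

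Let $n_{ay}$ count the observations with input $a$ and output $y$, and let $n_a=\sum_yn_{ay}$. The ridge estimator predicts the table $n_{ay}/(n_a+n\lambda r^{b-1})$.

The quadratic term of (2) is a multiple of the squared Hilbert–Schmidt distance between the merged matrices. The penalty is at least $\gamma$ times the $\ell_1$ norm of the merged matrix, and equality is attainable. So every solution of (2) soft-thresholds the ridge table.

The resulting table $\hat{\mathbf P}$ has at most $N$ nonzero entries, and $0\le\hat{\mathbf P}_{ay}\le n_{ay}/n_a$, where $0/0=0$. Let $\sigma=r^{-1}\sum_{a,y}\hat{\mathbf P}_{ay}$. We have
$$\mathbb E\sum_y(n_{ay}/n_a)^2\le\frac1m+\mathbb E\frac2{n_a+1}\le\frac1m+\frac{2r}n\le\frac3m.$$
By Cauchy–Schwarz, $\mathbb E\sigma^2\le3N/(rm)\le1/4$. Testing (5) with $u$ and $v$ gives $\mathcal E\ge m^{-q}(1-\sigma)^2$. Hence $\mathbb E\,\mathcal E\ge m^{-q}/4\asymp N^{-\alpha/(1+\alpha/q)}$. ∎

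## D. Matérn kernels

Divide $\mathbb T^d$ into $r=h^{-d}$ cubes of side $h$, where $1/h$ is a large integer. Then $\varepsilon=r^{-\alpha}=h^{2sc}$. Norms and inner products of scalar functions are those of $L^2(\mathbb T^d)$. We use the same reductions as in App. B and C.

### D.1 Upper bounds

The block bounds follow from App. B with $q=1$. For the free bounds, let $n=\lceil r^{\alpha+1}\rceil$.

*A local approximation operator.* We adapt the scheme of DeVore & Ron (2010). Fix points in $(0,1)^d$ that are unisolvent for polynomials of degree less than $2s$. Surround them by disjoint balls in $(0,1)^d$, so small that every choice of one point per ball is unisolvent with uniformly bounded Lagrange polynomials. Rescale these balls into each cube.

Let $\Omega'$ be the event that every ball contains a sample input and every cube contains at most $2n/r$ of them. Since $n/r\ge r$, Chernoff's bound shows that $\mathbb P(\Omega'^c)$ decays faster than any power of $r$. Off $\Omega'$ we return $0$.

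On $\Omega'$, choose one input $x_i$ from each ball. This gives a set $I$ of $O(r)$ indices. Let $\ell_i$ be the Lagrange polynomial of $x_i$ on its cube, extended by zero. The Bramble–Hilbert lemma, applied on each cube, gives
$$\Big\|w-\sum_{i\in I}w(x_i)\ell_i\Big\|\lesssim h^{2s}\|\Lambda w\|\qquad(w\in H^{2s}).$$
Define $\mathcal Qf=\sum_{i\in I}\langle\Lambda f,\ell_i\rangle K_{x_i}$. Since $\langle K_x,\Lambda w\rangle=w(x)$,
$$\langle f-\mathcal Qf,\Lambda w\rangle=\Big\langle\Lambda f,\ w-\sum_{i\in I}w(x_i)\ell_i\Big\rangle.$$
As $\Lambda$ maps $H^{2s}$ onto $L^2$, it follows that
$$\|f-\mathcal Qf\|\lesssim h^{2s}\|\Lambda f\|.\tag{6}$$

*Surrogate risk.* Let $\psi$ be smooth and supported in the unit ball, with integral $1$ and vanishing moments of orders $1,\dots,2s-1$. Put $\psi_h=h^{-d}\psi(\cdot/h)$ and $a_j=\mathcal Q\psi_h(\cdot-x_j)$. Because $\Lambda$ is a differential operator, each $a_j$ involves only $O(1)$ kernel sections. Define
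$$\bar\mu=\frac1n\sum_j\psi_h(\cdot-x_j)\otimes L_{y_j},\qquad\tilde\mu=\frac1n\sum_ja_j\otimes L_{y_j}.$$
The estimator $\tilde\mu$ has size $O(n)$. Applying (6) in each coordinate of $\mathcal H_L$ gives, on $\Omega'$,
$$\mathcal R[\tilde\mu]\lesssim\|\bar\mu-\mu\|_{HS}^2+h^{4s}\|\Lambda\bar\mu\|_{HS}^2.$$

We bound the unconditional mean of the right-hand side. We have $\mathbb E\bar\mu=\psi_h*\mu$, and the Fourier transform of $\psi$ satisfies
$$|1-\hat\psi(\xi)|+(h^2+|\xi|^2)^s|\hat\psi(\xi)|\lesssim\min\{1,(h^2+|\xi|^2)^s\}\le(h^2+|\xi|^2)^{sc/2}.$$
Evaluate this at $\xi\in2\pi h\mathbb Z^d$ and use $\|\Lambda^{c/2}\mu\|_{HS}\le1$. The contribution of $\mathbb E\bar\mu$ is then $O(h^{2sc})=O(\varepsilon)$. The variance contributes at most
$$n^{-1}\big(\|\psi_h\|^2+h^{4s}\|\Lambda\psi_h\|^2\big)\lesssim r/n\le\varepsilon.$$
This proves the upper bound with exponent $\alpha+1$.

*Natural risk.* On $\Omega'$, each point lies in the supports of $O(n/r)$ of the functions $\psi_h(\cdot-x_j)$. With (6), this gives $\|a_j\|^2\lesssim r$ and $\|\sum z_ja_j\|^2\lesssim n\sum z_j^2$ for all real $z_j$. So $\frac1n\sum a_j\otimes a_j$ has norm $O(1)$ and trace $O(r)$.

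Let $k=\lceil r^{\min\{1,\alpha/2\}}\rceil\le r$. Lemma A.1, applied to $\hat D$ with parameters $(k,1/k)$, gives a projection $\Pi$ onto the span of $O(k)$ output sections. Put $L'_j=(I-\Pi)L_{y_j}$. Then $\frac kn\sum L'_j\otimes L'_j$ has norm at most $1$ and trace at most $r$.

Theorem 2.1 with $\eta^2=k\varepsilon<1$ now gives weights $w_j$, of which $O(r/(k\varepsilon))$ are nonzero, such that
$$\Big\|\frac1n\sum_j(w_j-1)a_j\otimes L'_j\Big\|\lesssim\eta/\sqrt k=\sqrt\varepsilon.$$
The operator on the left is the difference between the estimator
$$\frac1n\sum_jw_j\,a_j\otimes L_{y_j}+\frac1n\sum_j(1-w_j)\,a_j\otimes\Pi L_{y_j}$$
and $\tilde\mu$. This estimator therefore has expected natural risk $O(\varepsilon)$. Its first sum has $O(r^{\alpha+1}/k)$ coefficients, and its second is an $O(r)\times O(k)$ block. The total size is $O(r^{\max\{\alpha,1+\alpha/2\}})$.

### D.2 Lower bounds

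Fix a nonzero smooth $\varphi$ supported in $(0,1)^d$ with $\int\varphi=0$. Let $\varphi_z$ be its dilated and translated copy on the cube $z$. Put $g_z=\beta h^{2s}\Lambda\varphi_z$, where the constant $\beta>0$ is small enough that $|g_z|\le1/4$ for all $h\le1$. The $g_z$ have disjoint supports and mean zero, and $\|g_z\|^2\asymp1/r$.

Let $f=\frac12+\sum_zg_z$. By Hölder's inequality for Fourier coefficients,
$$\|\Lambda^{c/2}f\|\le\|f\|^{1-c/2}\|\Lambda f\|^{c/2}\lesssim h^{-sc}=r^{\alpha/2}.\tag{7}$$

If $a$ is a combination of at most $r/2$ sections $K_x$, then at least half of the open cubes contain none of their centres. For such a cube $\langle a,g_z\rangle=0$, because $\langle K_x,\Lambda\varphi_z\rangle=\varphi_z(x)$. On the other hand, $\langle f,g_z\rangle=\|g_z\|^2$. Bessel's inequality gives
$$\|a-f\|^2\gtrsim1.\tag{8}$$

Let $L$ be linear, and let $F$ be an invertible symmetric $m\times m$ matrix with $\|F\|\le1$. Given $X=x$, let $Y=Fe_j$ with probability $f(x)/m$ for each $j\le m$, and $Y=0$ otherwise. Then $\mu(x)=f(x)Fv/\sqrt m$, with $v$ as in App. C.

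After merging equal outputs, an estimate has the form $\sum_ja_j(x)Fe_j$, where $a_j$ is the kernel expansion given by column $j$. Let $E:\mathbb R^m\to L^2$ have columns $a_j-f/m$. Then $\mathcal E=\|EF\|^2$ and $\mathcal R=\|EF\|_{HS}^2$. If $N\le rm/4$, at least half of the $a_j$ have at most $r/2$ terms, and (8) gives
$$\|E\|_{HS}^2\gtrsim1/m.\tag{9}$$
In each case below, $A$ is a constant large enough that (7) yields $\|\Lambda^{c/2}\mu\|_{HS}\le1$.

*Orthogonal outputs.* Take $F=I$ and $m=\lceil Ar^\alpha\rceil$.

- By (9), the free exponent for $\mathcal R$ is at least $\alpha+1$.
- If at most $m/2$ columns are used, testing $E$ on the normalised indicator of the others gives $\mathcal E\ge\|f\|^2/(2m)$. So the free exponent for $\mathcal E$ is at least $\alpha$.
- If at most $r/2$ rows are used, then $Ev=(\sum_ja_j-f)/\sqrt m$ and (8) give $\mathcal E\gtrsim1/m$. Together with the previous point, the block exponent for $\mathcal E$ is at least $\alpha+1$.

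*Simplex outputs.* Take $F=m^{-1/2}vv^\top+(I-vv^\top)$ and $m=\lceil Ar^{\alpha/2}\rceil$, so that $\mu=fv/m$. We have
$$\|E\|_{HS}^2\le\|EF\|^2\|F^{-1}\|_{HS}^2\le2m\mathcal E.$$
By (9), $\mathcal E\gtrsim m^{-2}\asymp\varepsilon$ whenever $N\le rm/4$. So the free exponent for $\mathcal E$ is also at least $1+\alpha/2$.

*Blocks in the surrogate risk.* Let $\chi_z$ be the copies of a nonzero smooth bump with values in $[0,1]$, supported in $(0,1)^d$. Let $t=\lceil Ar^\alpha\rceil$ and take orthonormal vectors $e_{z,l}$ for $l\le t$. Given $X=x$, let $Y=e_{z,l}$ with probability $\chi_z(x)/t$, and $Y=0$ otherwise. The argument for (7) shows that this distribution belongs to the class.

Its embedding has $\|\mu\|_{HS}^2\asymp1/t$. It has $r$ equal nonzero singular values and $rt$ output coordinates of equal norm. A block of size at most $r^2t/4$ has rank at most $r/2$ or uses at most $rt/2$ outputs. In either case $\mathcal R\ge\frac12\|\mu\|_{HS}^2\gtrsim\varepsilon$, so the exponent is at least $\alpha+2$.

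*The statistical term.* Let $Y\in\{\pm1\}$ have conditional mean $(\varepsilon/A)^{1/2}\sum_z\omega_zg_z$. Flipping one sign changes the law of the sample by Kullback–Leibler divergence $O(n\varepsilon/r)$, which is $O(1)$ for $n\le r^{\alpha+1}$. As in C.4, Assouad's lemma gives risk $\gtrsim\varepsilon$. This completes the proof of Theorem 4.3. ∎
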